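# Locating Moving Objects via Interaction: Polynomial in Space, Exponential in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether an agent can learn where objects are from unlabelled transitions $(o,a,o')$ when observations are arbitrary and the world, objects included, moves by itself under an unknown random law. We assume that the agent affects the world only through contact, and that some model in the learner's class sees contact lower the expected similarity of consecutive observations by $\gamma>0$. For separated ball-shaped objects, we prove that their number, positions and radii can be learned to any accuracy $\varepsilon$. The cost depends sharply on the ambient dimension. In dimension at least three, polynomially many transitions in $1/\gamma$ and $1/\varepsilon$ suffice. In the plane, the sample complexity is $\varepsilon^{-\Theta(1/\gamma)}$. On the line, learning is impossible. The proofs show that contact violates a Bell inequality which every distractor obeys.

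## 1 Introduction

An agent that knows its own actions can learn its position from raw observations by requiring the representation to move as it does [13]. Objects are harder, because their displacements are not known. Reichlin, Marchetti, Yin, Varava and Kragic [16] proposed to locate them through contact. They proved that an injective, equivariant representation in which the object moves only when touched recovers the true positions up to a translation.

Their theorem concerns one point-like object in an otherwise frozen world, and a learner that meets its constraints exactly on every transition. It leaves open whether finitely many random transitions suffice. Its proof also uses the frozen world in an essential way: after a loop without contact, the agent must recover its initial observation. Once objects roll and backgrounds flicker, everything changes at every step. A visual pattern that varies with the viewpoint may then look like an object responding to the agent.

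In this work we show that contact still locates objects in such a world, and we determine how the cost depends on the dimension. A distractor affects the first observation through the initial position $x$ and the second through the final position $x'$. It is therefore a *local hidden-variable model* in the sense of Bell [2], with settings $x$ and $x'$. Whether the segment $[x,x']$ meets an object depends on both endpoints jointly, and changes abruptly at grazing segments. We prove that no distractor reproduces this jump at all scales. In the plane, however, a distractor can reproduce it down to an exponentially small scale. Our contributions are:

- An identifiability theorem for several self-moving objects, with no model of the dynamics and no injectivity requirement.
- A loss on unlabelled transitions whose approximate minimizers are accurate, with polynomial sample complexity in every dimension $n\ge3$.
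- Upper and lower bounds of the form $\varepsilon^{-\Theta(1/\gamma)}$ in the plane. The lower bound holds for every learner, with a single disk and two hypotheses.

## 2 Related Work

**Identifiable Representations.** The closest work is [16], from which we take the data format, the contact principle and the use of an auxiliary embedding to detect change. Lippe et al. [12] identify causal variables from unlabelled binary interactions, up to componentwise reparametrization. Recent results identify Gaussian latent states up to orthogonal maps [7, 20]. These are population-level statements. Ours gives metric positions from finite samples, with no parametric model of the state.

**Learning with Distractors.** Multi-step methods separate controllable states from exogenous noise [5, 9, 11]. They treat finite latent spaces with deterministic or nearly deterministic dynamics, and the sample bounds in [5, 11] grow with the number of latent states. Misra et al. [14] show that distractors can make learning from action-free video exponentially harder. Our lower bound holds with the actions given and has a geometric origin.

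**Bell Inequalities and Discrepancy.** For a fixed planar object, contact reduces to comparing two numbers. The discrepancy of this comparison is inverse logarithmic, by an argument with the Hilbert matrix [8, 18], whereas that of point–halfplane membership is polynomially small [1]. These facts anticipate our dichotomy, and our planar test adapts the Hilbert kernel. They concern one fixed matrix, while a wrong representation may claim a different object at every $x$. We handle this with Nikodym maximal estimates [3, 19] and the plate decomposition used for Fourier integral operators [17]. Our lower bound exploits the detection loophole of Bell experiments [10, 15].

## 3 Formalism and Assumptions

A state is $s=(x,y)$, where $x\in\mathbb R^n$, $n\ge2$, is the position of the agent. The external state $y$ lies in a standard Borel space and describes everything else, including distractors and sensor noise. The agent observes $o=\omega(x,y)$ through an unknown measurable map, defined for all pairs $(x,y)$ and not necessarily injective.

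The state $s$ has an unknown law. The action $a$ is independent of $s$ and uniform on the ball $\mathcal A=B(0,2)$. The next state is $(x+a,y')$ with $y'\sim T(\cdot\mid s,a)$, and its observation is $o'$. The dataset consists of $N$ independent triples $(o,a,o')$.

The external state determines finitely many closed balls, the objects. The *scene* $Z(s)$ is the set of these balls translated by $-x$. Thus positions are relative to the agent, as in the evaluation metric of [16]. The *shadow* of a scene is the set of actions that make contact:
$$\operatorname{Sh}(Z)=\{a:\ [0,a]\text{ meets a ball of }Z\}.$$

**Assumption 1 (Locality).** There is a kernel $T_0$ such that $T(\cdot\mid s,a)=T_0(\cdot\mid y)$ whenever $a\notin\operatorname{Sh}(Z(s))$.

In [16], $T_0$ is the identity. Here it is arbitrary and unknown. We now fix $\rho\in(0,\frac12]$ and $\theta\in(0,\pi]$.

**Assumption 2 (Dispersed Start).** Given $y$, the initial position $x$ lies in $B(0,1)$ and has density at most $1/\rho$.

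Some such condition is needed. If $y$ recorded $x$, the emission map could compute the whole segment and imitate any object.

The *silhouette* of a ball is the spherical cap of directions from the origin that meet it. Let $\mathcal Z$ be the set of scenes, including the empty one, such that:

- each ball has radius at least $\rho$ and lies in $\{\rho\le|v|\le1\}$;
- the silhouettes have angular diameter at most $\theta$ and mutual angular distance at least $\theta+\rho$.

**Assumption 3 (Reachability).** Almost surely $Z(s)\in\mathcal Z$.

For one object, the second condition is empty when $\theta=\pi$. When $\theta$ is a suitable multiple of $\rho$, a scene can contain on the order of $\rho^{1-n}$ objects.

A *hypothesis* is a triple $h=(f_h,\varphi_h,\psi_h)$ of measurable maps on observations. The representation $f_h$ takes values in $\mathcal Z$. The embeddings $\varphi_h,\psi_h$ take values in the unit ball of a separable real Hilbert space $\mathcal W$ and define a similarity $\langle\varphi_h(o),\psi_h(o')\rangle$. The learner has a finite class $\mathcal H$ of hypotheses, such as networks with finite-precision weights, and knows $\rho$ and a number $\gamma\in(0,1]$.

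**Assumption 4 (Contact Leaves a Trace).** There is $h^*\in\mathcal H$ such that, for almost every $s$, we have $f_{h^*}(o)=Z(s)$ and, for all $a\in\mathcal A\cap\operatorname{Sh}(Z(s))$,
$$\int\big\langle\varphi_{h^*}(o),\psi_{h^*}(\omega(x+a,y'))\big\rangle\,\big(T_0(dy'\mid y)-T(dy'\mid s,a)\big)\ge\gamma .$$

In words, contact lowers the expected similarity by $\gamma$ compared with letting the world evolve alone. The baseline may vary with the state and the action, and contact need not be recognizable in any single transition. Nothing further is assumed about the other hypotheses.

## 4 Method

### 4.1 Representations and Sample Complexity

Let $d(Z,\tilde Z)$ be the minimum, over bijections between the balls, of the largest value of $|c-\tilde c|+|r-\tilde r|$, where $c,r$ denote centres and radii. It is infinite if the scenes have different cardinalities, and zero if both are empty. Set
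$$\operatorname{err}_\varepsilon(f)=\mathbb P\big(d(f(o),Z(s))>\varepsilon\big).$$

**Theorem 1.** *There are a constant $C=C(n)$ and a learner with the following property. Let Assumptions 1–4 hold, let $\varepsilon,\beta\in(0,\frac12]$, and suppose*
$$N\ge\log\frac{|\mathcal H|}{\beta}\cdot\begin{cases}(\rho\gamma\varepsilon)^{-C}&\text{if }n\ge3,\\ (\rho\gamma\varepsilon)^{-C/\gamma}&\text{if }n=2.\end{cases}$$
*Then, with probability at least $1-\beta$, the learner returns $h\in\mathcal H$ with $\operatorname{err}_\varepsilon(f_h)\le\varepsilon$.*

The bound involves neither the dimension of the observations, embeddings or distractors, nor any mixing time. Since it is polynomial in $1/\rho$, it allows many objects at polynomial cost.

**Corollary 2.** *Suppose two worlds satisfy Assumptions 1–3 with the same $\mathcal Z$, and each admits a hypothesis as in Assumption 4. If they induce the same law of $(o,a,o')$, then their true representations agree almost surely.*

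The exponent $1/\gamma$ in the plane cannot be avoided.

**Theorem 3.** *Let $n=2$, $\rho=1/40$, $\theta=\pi$, $0<\gamma\le\frac14$ and $0<\varepsilon<\frac14$. There are a class of two hypotheses and two worlds satisfying Assumptions 1–4, each with at most one object, for which the following holds. Any learner that outputs a map $f$ with $\operatorname{err}_\varepsilon(f)\le\varepsilon$ with probability at least $2/3$ in both worlds needs*
$$N\ge c\,(4\varepsilon)^{-1/(4\gamma)},$$
*where $c>0$ is absolute.*

For this $\rho$, fixed confidence and $\varepsilon\le\min(\gamma,\frac18)$, the planar sample complexity is therefore $\varepsilon^{-\Theta(1/\gamma)}$, up to the factor $\log|\mathcal H|$. All proofs are in the Appendix.

### 4.2 Learning the Representation

We compare two hypotheses at a place where one predicts the boundary of a shadow and the other predicts free space.

An *edge* $E=(u,\alpha,q)$ consists of a cone
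$$\Gamma_E=\{v:\ u\cdot v\ge|v|\cos\alpha\},\qquad |u|=1,\quad \sin\alpha\ge\rho,\quad\cos\alpha\ge\rho,$$
and a point $q\in\partial\Gamma_E$ with $\rho\le|q|\le\frac32$. Given $\tau>0$, put $U_E=B(q,\tau)$. We call $E$ a *witness* for the ordered pair $(Z,\tilde Z)$ if
$$\operatorname{Sh}(Z)\cap U_E=\Gamma_E\cap U_E,\qquad \operatorname{Sh}(\tilde Z)\cap U_E=\emptyset .$$

**Lemma 4.** *Let $\tau=\rho^5\varepsilon^2/64000$. If $Z,\tilde Z\in\mathcal Z$ and $d(Z,\tilde Z)>\varepsilon$, then $(Z,\tilde Z)$ or $(\tilde Z,Z)$ has a witness.*

The next statement is the Bell inequality. It provides a test that detects a jump across an edge. No bounded function of the final position passes this test from many starting points, even if the edge is chosen afresh at each of them.

**Proposition 5.** *Let $0<\tau\le\rho^2/10$ and $0<\zeta\le\frac12$. There are functions $\Lambda_E:\mathbb R^n\to\mathbb R$, depending measurably on the edge $E$, and a constant $C_0=C_0(n)\ge1$ such that:*

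*(a) $\Lambda_E$ is supported in $U_E$, is nonnegative on $\Gamma_E$, and satisfies $\int_{\Gamma_E}\Lambda_E=1$, $\|\Lambda_E\|_1\le C_0$ and $\|\Lambda_E\|_\infty\le L$. Here $L=(\tau\gamma\zeta)^{-C}$ if $n\ge3$, and $L=(\tau\gamma\zeta)^{-C/\gamma}$ if $n=2$.*

*(b) For every measurable $\Psi:\mathbb R^n\to\mathcal W$ with $\|\Psi\|\le1$, and every measurable assignment $x\mapsto E(x)$ on a measurable subset of $B(0,1)$,*
$$\operatorname{vol}\Big\{x:\ \Big\|\int\Lambda_{E(x)}(a)\,\Psi(x+a)\,da\Big\|>\frac\gamma8\Big\}\le\zeta .$$

To define the loss, take $\tau$ from Lemma 4 and $\zeta=\rho\gamma\varepsilon/(32C_0)$. For each unordered pair $\{h,h'\}$ and each $o$ with $d(f_h(o),f_{h'}(o))>\varepsilon$, fix one witness $E(o)$. The explicit construction in the proof of Lemma 4 allows a measurable choice.

Let $O_{h,h'}$ be the set of those $o$ for which $E(o)$ is a witness for $(f_h(o),f_{h'}(o))$ in this order. The sets $O_{h,h'}$ and $O_{h',h}$ partition the set where the two representations differ by more than $\varepsilon$. Define
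$$S_{h,h'}(o,a,o')=\mathbf 1_{O_{h,h'}}(o)\Big(-\operatorname{vol}(\mathcal A)\,\Lambda_{E(o)}(a)\,\langle\varphi_h(o),\psi_h(o')\rangle-\frac\gamma2\Big).$$
This rewards $h$ if its own similarity drops across an edge that $h'$ denies, and penalizes it otherwise. With $D_{h,h'}=S_{h,h'}-S_{h',h}$ and $D_{h,h}=0$, the learner minimizes
$$\mathcal L(h)=\max_{h'\in\mathcal H}\ \frac1N\sum_{i=1}^N D_{h',h}(o_i,a_i,o_i').$$
Selection by pairwise tests is classical in density estimation [4].

Exact minimization is not needed. On the good event of Theorem 1, we show that $\mathcal L(h^*)\le\gamma\varepsilon/8$ and that every $h$ with $\mathcal L(h)\le\gamma\varepsilon/4$ has $\operatorname{err}_\varepsilon(f_h)\le\varepsilon$.

## 5 Examples

**Restless Sprites.** In the Sprites environment of [16], contact sends the object to a fresh random location. Suppose that the untouched object also jumps, with probability $1-\gamma$. Let the similarity be $1$ if the decoded absolute positions agree and $0$ otherwise. Then contact leaves a trace of size $\gamma$. When untouched objects rest and touched ones always move, as in [16], this similarity gives $\gamma=1$ whatever the displacement law.

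This similarity uses basis vectors of the nonseparable space $\ell^2(\mathbb R^n)$, which is harmless. The functions $\Psi$ in the proof of Theorem 1 then have nonnegative coordinates summing to at most one. All but countably many coordinates thus vanish almost everywhere and can be discarded.

**Drifting Objects.** A Gaussian kernel on decoded absolute positions is an inner product of unit vectors. It yields a trace whenever contact lowers the expected value of $\exp(-|\text{displacement}|^2/\ell^2)$ by $\gamma$, for some fixed $\ell$.

**The Line.** Let $n=1$, $|x|\le\frac1{10}$, and place an object at $[\frac14,\frac34]$. Contact occurs exactly when $x+a\ge\frac14$. An emission map can read this off the final position, so a world without objects reproduces the data exactly. Hence Corollary 2 fails for $n=1$.

## 6 Conclusions and Future Work

Contact reveals the number, positions and sizes of objects even when nothing in the world is at rest. Weak traces cost polynomially many transitions in dimension at least three, where the boundary of a ball's shadow is curved. They cost exponentially many in the plane, where it is straight.

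The guarantees are statistical, and we do not give an efficient algorithm for minimizing $\mathcal L$. They require balls with separated silhouettes, a realizable class and a trace that persists at grazing contact. General shapes and occlusion remain open. The lower bound concerns independent single transitions, so it is natural to ask how much longer trajectories help in the plane.

## 7 Appendix

### 7.1 Proofs of Theoretical Results

Constants $C$ depend only on $n$ and may change from line to line.

#### Proof of Lemma 4

Describe a ball $(c,r)$ by its axis $u=c/|c|$, its half-angle $\alpha=\arcsin(r/|c|)$ and its tangent length $t=\sqrt{|c|^2-r^2}$. For scenes in $\mathcal Z$ we have $t\in[\rho,1]$ and $\sin\alpha,\cos\alpha\ge\rho$. The shadow of the ball lies in the cone with parameters $(u,\alpha)$ and contains every point of that cone of norm at least $t$. Since $c=tu/\cos\alpha$ and $r=t\tan\alpha$,
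$$|c-\tilde c|+|r-\tilde r|\le2\rho^{-2}\big(\angle(u,\tilde u)+|\alpha-\tilde\alpha|+|t-\tilde t|\big).\tag{1}$$

Put $\lambda=\rho^2\varepsilon/8$ and $\eta=\lambda^2/100$, so that $\tau=\rho\eta/10$. If $|q|\ge\rho$, every point of $B(q,\tau)$ makes an angle less than $\eta$ with $q$.

Suppose first that a boundary direction $e$ of a silhouette of one scene is more than $\eta$ away from all silhouettes of the other. Then the cone over that silhouette, with $q=\frac32e$, is a witness.

Otherwise, each silhouette of either scene is within $\eta$ of a silhouette of the other. That silhouette is unique, because $\theta+2\eta<\theta+\rho$. This defines a bijection between the balls.

For a matched pair of silhouettes $\Sigma,\tilde\Sigma$, the boundary of $\Sigma$ lies in the cap with centre $\tilde u$ and radius $\tilde\alpha+\eta<\pi/2$. By convexity so does $\Sigma$, which gives $\angle(u,\tilde u)+\alpha\le\tilde\alpha+\eta$. By symmetry,
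$$\angle(u,\tilde u)+|\alpha-\tilde\alpha|\le\eta .$$
Since $d(Z,\tilde Z)>\varepsilon$, inequality (1) yields a matched pair with $|t-\tilde t|>2\lambda$. Exchanging the scenes if necessary, assume $\tilde t>t+2\lambda$.

Take $e\in\partial\Sigma$, $q=(t+\lambda)e$ and $E=(u,\alpha,q)$. Every $v\in U_E$ has $|v|\ge t$, and its direction avoids all silhouettes other than $\Sigma$ and $\tilde\Sigma$. Hence $\operatorname{Sh}(Z)\cap U_E=\Gamma_E\cap U_E$.

Moreover $\phi=\angle(v,\tilde u)\ge\tilde\alpha-2\eta$. If $\phi>\tilde\alpha$, the ray through $v$ misses the matched ball of $\tilde Z$. If $\phi\le\tilde\alpha$, it enters that ball at distance
$$|\tilde c|\cos\phi-|\tilde c|\sqrt{\sin^2\tilde\alpha-\sin^2\phi}\ \ge\ \tilde t-\sqrt{2\eta}\ >\ t+\lambda+\tau\ \ge\ |v| .$$
In both cases $v\notin\operatorname{Sh}(\tilde Z)$. ∎

#### Proof of Proposition 5

For $0<\delta\le\frac12$ and $g\ge0$, define the Nikodym maximal function
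$$\mathcal N_\delta g(x)=\sup_{|e|=1}\ \delta^{1-n}\int_{\operatorname{dist}(v,[-4e,4e])\le\delta}g(x+v)\,dv .$$
We use three published results.

- **Córdoba [3].** For $n=2$, $\ \int(\mathcal N_\delta g)^2\le C\log(1/\delta)\int g^2$.
- **Wolff [19].** For $n\ge3$, $p=(n+2)/2$ and every $\kappa>0$, $\ \int(\mathcal N_\delta g)^p\le C_\kappa\,\delta^{p-n-\kappa}\int g^p$.
- **Truncated Riesz transforms [6, Ch. 5].** On $\mathbb R^2$, convolution with $v_j|v|^{-3}\mathbf 1_{r_1<|v|<r_2}$ has norm at most $Cp$ on $L^p$ for $p\ge2$, uniformly in $r_1,r_2$. By the Marcinkiewicz–Zygmund theorem, the same holds for Hilbert-valued functions.

Since $U_E\subset B(0,2)$, we may assume that $\Psi$ vanishes outside $B(0,3)$. Let $F(x)$ be the norm appearing in (b), with $F=0$ where $E(x)$ is undefined.

**The case $n=2$.** Let $e=q/|q|$ and let $\nu$ be the inner unit normal of $\Gamma_E$ at $q$. Since $\tau\le\rho^2/10$, the cone coincides in $U_E$ with the half-plane $\{\nu\cdot a\ge0\}$. For $\ell\ge1$ to be chosen, set $\delta=\frac\tau4\exp(-\ell)$ and
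$$R(v)=\frac v{|v|^3}\mathbf 1_{\delta<|v|<\tau/2},\qquad P=\{q+te-t'\nu:\ |t|\le\tau/4,\ 0\le t'\le\delta\}.$$
Let $\tilde\Lambda(a)$ be the average of $\nu\cdot R(a-z)$ over $z\in P$. It is supported in $U_E$. It is nonnegative on $\Gamma_E$, because $\nu\cdot z\le0$ on $P$.

For each $z\in P$, the cone contains all points $z+v$ with $2\delta<|v|<\tau/2$ and $\angle(v,\nu)\le\pi/3$. Therefore
$$m:=\int_{\Gamma_E}\tilde\Lambda\ge\sqrt3\,\ell,\qquad \|\tilde\Lambda\|_1\le4\log\frac\tau{2\delta}\le8\ell .$$
Thus $\Lambda_E=\tilde\Lambda/m$ has the properties in (a), with $\|\Lambda_E\|_\infty\le\delta^{-2}$.

Let $g(z)=\|\int R(v)\otimes\Psi(z+v)\,dv\|$. Then $\|g\|_p\le C_1p$ for all $p\ge2$, with an absolute constant $C_1\ge1$. The quantity $\ell F(x)$ is at most the average of $g$ over $x+P$. The rectangle $P$ has area $\tau\delta/2$ and lies within $\delta$ of $[-4e,4e]$. Jensen's inequality gives
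$$(\ell F(x))^{p/2}\le\frac2\tau\,\mathcal N_\delta(g^{p/2})(x).$$
Squaring, integrating, and applying Córdoba's estimate and Markov's inequality, we get
$$\operatorname{vol}\{F>\gamma/8\}\le C\tau^{-2}\log\frac1\delta\,\Big(\frac{8C_1p}{\gamma\ell}\Big)^p .$$
Choose $\ell=16C_1p/\gamma$. The right side is then at most $C\tau^{-3}\gamma^{-1}p\,2^{-p}$. This is at most $\zeta$ when $p$ is a large constant times $\log(1/(\tau\gamma\zeta))$. For this choice, $\delta^{-2}\le(\tau\gamma\zeta)^{-C/\gamma}$.

**The case $n\ge3$.** Let $0<\sigma\le\tau^2$, to be chosen, and set $\delta=\sigma^2/\tau^2\le\sigma$.

*Step 1: the test.* Fix a smooth function $\chi$ supported in $[-2,-1]\cup[1,2]$, nonnegative on $[1,2]$, with $\int_1^2\chi=1$ and $\int t^j\chi(t)\,dt=0$ for $0\le j<n$. It exists because the moments of the part on $[-2,-1]$ can be prescribed freely. Fix also a smooth radial probability density $b$ supported in the unit ball of $\mathbb R^{n-1}$. For a unit vector $\nu$, write $v_\perp$ for the component of $v$ orthogonal to $\nu$, and put
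$$k_\nu(v)=\delta^{-1}\sigma^{1-n}\,\chi(\nu\cdot v/\delta)\,b(v_\perp/\sigma).$$

At a unit vector $e\in\partial\Gamma_E$, the inner unit normal is $\nu_e=(u-e\cos\alpha)/\sin\alpha$. Draw successively and uniformly:

- a unit vector $e\in\partial\Gamma_E$ within distance $\tau/10$ of $q/|q|$;
- a unit vector $\nu$ within distance $\sigma$ of $\nu_e$;
- a number $t$ within $\tau/10$ of $|q|$;
- a point $v$ of the plate $\{|\nu\cdot v|\le\sigma^2,\ |v_\perp|\le\sigma\}$.

Define $\Lambda_E(a)=\mathbb E\,k_\nu(a-te-v)$.

To check (a), let $v'\in\operatorname{supp}k_\nu$ and $w=v+v'$. Then $|w|\le5\sigma$, so $te+w\in U_E$. We have
$$u\cdot(te+w)-|te+w|\cos\alpha=(\nu_e\cdot w)\sin\alpha-\big(|te+w|-t-e\cdot w\big)\cos\alpha,$$
and the last bracket lies in $[0,|w|^2/(2t)]$. As $t\ge\rho/2$, the point $te+w$ is outside $\Gamma_E$ if $\nu_e\cdot w<0$, and inside if $\nu_e\cdot w\ge25\sigma^2/\rho^2$.

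Now $|\nu_e\cdot w-\nu\cdot v'|\le6\sigma^2$, while $|\nu\cdot v'|\ge\delta\ge100\sigma^2/\rho^2$. So the lobe of the translated kernel corresponding to $[1,2]$ lies inside the cone, and the other lobe lies outside. This proves (a), with $\|\Lambda_E\|_\infty\le C\sigma^{-n-1}$.

*Step 2: orthogonality between directions.* Put $g_\nu(z)=\|\int k_\nu(v')\Psi(z+v')\,dv'\|$, so that $g_\nu\le C$. The Fourier transform of the kernel is $\hat k_\nu(\xi)=\hat\chi(\delta\,\nu\cdot\xi)\,\hat b(\sigma\xi_\perp)$. The vanishing moments of $\chi$ and the rapid decay of $\hat b$ give
$$|\hat\chi(\delta\,\nu\cdot\xi)|^2\le C(\delta|\xi|)^{n-1},\qquad \int_{S^{n-1}}|\hat b(\sigma\xi_\perp)|^2d\nu\le C(\sigma|\xi|)^{1-n}.$$
Let $p=(n+2)/2$. By Plancherel's theorem,
$$\iint g_\nu^p\,dz\,d\nu\le C\iint g_\nu^2\,dz\,d\nu\le C(\delta/\sigma)^{n-1}\le\tau^{-C}\sigma^{n-1}.\tag{2}$$

*Step 3: averaging along a ray.* Condition on $e$ and $\nu$. Let $M_\nu$ be the linear map that stretches the direction $\nu$ by $1/\sigma$ and fixes its orthogonal complement. Since $|\nu\cdot e|\le\sigma$, we have $1\le|M_\nu e|\le\sqrt2$. Also, $M_\nu v$ is uniform on a cylinder of volume comparable to $\sigma^n$ inside $B(0,2\sigma)$.

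It follows that $M_\nu(te+v)$ has density at most $C\sigma^{1-n}/\tau$ and lies within $2\sigma$ of the segment $[0,2M_\nu e]$. Consequently
$$\mathbb E_{t,v}\,g_\nu(x+te+v)\le\frac C\tau\,\mathcal N_{2\sigma}(g_\nu\circ M_\nu^{-1})(M_\nu x)=:G_\nu(x).$$
The function $G_\nu$ depends on neither $e$ nor $E$. Apply Wolff's estimate with $\kappa=\frac14$. The Jacobians of $M_\nu$ cancel, leaving
$$\int G_\nu^p\le\tau^{-C}\sigma^{p-n-1/4}\int g_\nu^p .\tag{3}$$

*Step 4: curvature spreads the normals.* We have $|\nu_e-\nu_{e'}|=|e-e'|\cot\alpha\ge\rho|e-e'|$. The vector $e$ is uniform on a patch of a round $(n-2)$-sphere, and the area of the patch is comparable to $\tau^{n-2}$. Hence $\nu_e$ lies within $\sigma$ of any given point with probability at most $C(\sigma/(\rho\tau))^{n-2}$.

Given $e$, the vector $\nu$ is uniform on a cap of area comparable to $\sigma^{n-1}$. So, for every edge, $\nu$ has density at most $\tau^{-C}\sigma^{-1}$ on $S^{n-1}$. By Step 3 and Jensen's inequality,
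$$F(x)^p\le\mathbb E\,G_\nu(x)^p\le\tau^{-C}\sigma^{-1}\int_{S^{n-1}}G_\nu(x)^p\,d\nu .$$
Integrate in $x$ and use (2), (3) and $p\ge\frac52$:
$$\int F^p\le\tau^{-C}\sigma^{-1+(p-n-1/4)+(n-1)}=\tau^{-C}\sigma^{p-9/4}\le\tau^{-C}\sigma^{1/4}.$$
Markov's inequality gives (b) when $\sigma$ is a sufficiently high fixed power of $\tau\gamma\zeta$. The bound on $L$ follows from Step 1. ∎

#### Proof of Theorem 1

For $h,h'\in\mathcal H$ define
$$\Psi_{h,y}(x')=\int\psi_h(\omega(x',y'))\,T_0(dy'\mid y),$$
$$Q_{h,h'}(s)=\mathbf 1_{O_{h,h'}}(o)\int\Lambda_{E(o)}(a)\,\langle\varphi_h(o),\Psi_{h,y}(x+a)\rangle\,da .$$
For fixed $y$, apply Proposition 5(b) to $\Psi_{h,y}$ and the assignment $x\mapsto E(\omega(x,y))$. By Assumption 2, the exceptional set has conditional probability at most $\zeta/\rho$. On that set $|Q_{h,h'}|\le C_0$. Therefore
$$\mathbb E|Q_{h,h'}|\le\frac\gamma8\,\mathbb P(O_{h,h'})+\frac{\gamma\varepsilon}{32}.\tag{4}$$

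If $o\in O_{h,h^*}$, no action in $U_{E(o)}$ makes contact. Assumption 1 gives
$$\mathbb E[S_{h,h^*}\mid s]=-Q_{h,h^*}(s)-\frac\gamma2\mathbf 1_{O_{h,h^*}}(o).$$
If $o\in O_{h^*,h}$, the actions in $U_{E(o)}$ that make contact are exactly those in $\Gamma_{E(o)}$. There $\Lambda_{E(o)}$ is nonnegative and has integral one. Assumptions 1 and 4 give
$$\mathbb E[S_{h^*,h}\mid s]\ge-Q_{h^*,h}(s)+\frac\gamma2\mathbf 1_{O_{h^*,h}}(o).$$
Since $\mathbb P(O_{h,h^*})+\mathbb P(O_{h^*,h})=\operatorname{err}_\varepsilon(f_h)$, subtracting and using (4) yields
$$\mathbb E\,D_{h^*,h}\ge\frac{3\gamma}8\operatorname{err}_\varepsilon(f_h)-\frac{\gamma\varepsilon}{16}.$$

We have $|D_{h^*,h}|\le CL$. Suppose $N\ge CL^2(\gamma\varepsilon)^{-2}\log(|\mathcal H|/\beta)$, which follows from the condition in the theorem by our choices of $\tau$ and $\zeta$. By Hoeffding's inequality and a union bound, with probability at least $1-\beta$ all the empirical means satisfy
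$$\widehat D_{h^*,h}\ge\frac{3\gamma}8\operatorname{err}_\varepsilon(f_h)-\frac{\gamma\varepsilon}8 .$$
On this event, antisymmetry gives $\mathcal L(h^*)=\max_h(-\widehat D_{h^*,h})\le\gamma\varepsilon/8$. Also $\mathcal L(h)\ge\widehat D_{h^*,h}$, so $\mathcal L(h)\le\gamma\varepsilon/4$ implies $\operatorname{err}_\varepsilon(f_h)\le\varepsilon$. This applies in particular to every minimizer. ∎

#### Proof of Corollary 2

Apply Theorem 1 to the class consisting of the two true hypotheses, with the smaller of their values of $\gamma$ and with $\beta=\frac14$. The output has the same law in both worlds, so some output is accurate in both. The true representations are therefore within $2\varepsilon$ of each other with probability at least $1-2\varepsilon$. Let $\varepsilon\to0$. ∎

#### Proof of Theorem 3

Let $m=\lfloor1/(4\gamma)\rfloor$, and let $k\ge1$ be the largest integer with $2^{-k}>2\varepsilon$, so that $2^{-k}\le4\varepsilon$. Put $J=km$. In both worlds, $x$ is uniform on $\Omega=B(0,\frac1{10})$ and independent of $y$. An observation consists of the position of the agent and a colour in $\{-1,0,1\}$. Let $K$ be the disk with centre $c_0=(\frac12,0)$ and radius $\frac14$.

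**The world with an object.** The external state $y$ is the colour, and $K$ is present exactly when $y\ne0$. Initially $y$ equals each of $\pm1$ with probability $2^{-k-1}$. The next colour lies in $\{\pm1\}$. Its mean is $y/(4m)$ without contact and $0$ after contact.

The first hypothesis reports $K-x$ when the colour is nonzero and $x\in\Omega$, and the empty scene otherwise. Both of its embeddings equal the colour. Assumptions 1–4 hold in this world, since $1/(4m)\ge\gamma$. The second hypothesis always reports the empty scene and has zero embeddings.

**Contact as a comparison.** Let $u(\vartheta)=(-\cos\vartheta,\sin\vartheta)$ and
$$I(z)=\{\vartheta\in\mathbb R/2\pi\mathbb Z:\ u(\vartheta)\cdot(z-c_0)>\tfrac14\}.$$
This is a possibly empty open arc of length less than $\pi$. By strict separation, $[x,x']$ misses $K$ exactly when $I(x)\cap I(x')\ne\emptyset$.

For $x\in\Omega$ we have $0\in I(x)$, so $I(x)=(-A_-(x),A_+(x))$ with $A_\pm(x)\in(0,\pi)$. If $0\in I(x')$, put $B_+(x')=0$ and $B_-(x')=\pi$. Otherwise put
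$$B_\pm(x')=\inf\big(\{\vartheta\in(0,\pi):\pm\vartheta\in I(x')\}\cup\{\pi\}\big).$$
Two arcs shorter than $\pi$ have connected intersection. If the intersection omits $0$, it therefore lies on one side of $0$. In all cases,
$$\mathbf 1\{[x,x']\cap K=\emptyset\}=\mathbf 1\{A_+(x)>B_+(x')\}+\mathbf 1\{A_-(x)>B_-(x')\}.\tag{5}$$

Round these angles to $J$-bit strings $\bar A_\pm,\bar B_\pm$ by the map $\vartheta\mapsto\min(\lfloor2^J\vartheta/\pi\rfloor,2^J-1)$. The comparisons in (5) are preserved unless there is a *tie*, meaning $\bar A_+=\bar B_+$ or $\bar A_-=\bar B_-$.

Since $u(\pm A_\pm(x))\cdot(x-c_0)=\frac14$, for fixed $x'$ a tie confines $x$ to two strips of width $C2^{-J}$. The pair $(x,x')$ has bounded density on a bounded set. Hence a tie has probability at most $C2^{-J}$.

**The world without objects.** The external state contains a clock, which reads $0$ initially and $1$ afterwards. It also contains the following independent uniform variables, which never change:

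- a side $i\in\{+,-\}$ and an offset $j\in\{1,\dots,m\}$;
- two signs $\kappa,\kappa'$;
- a sign $\xi(w)$ for every nonempty binary string $w$ of length at most $J$.

Call the lengths $j,j+m,\dots,j+(k-1)m$ *marked*. The emission map shows the following colours.

- At time $0$ and position $x\in\Omega$, the colour is $\kappa$ if all $k$ prefixes of $\bar A_i(x)$ of marked length have sign $+1$. In every other case at time $0$, it is $0$.
- At time $1$ and position $x'$, let $w$ be the shortest prefix of $\bar B_i(x')$ of marked length with sign $-1$. If $w$ exists and ends in $0$, the colour is $\kappa\,\xi(w^\dagger)$, where $w^\dagger$ is $w$ with its last bit flipped. Otherwise it is $\kappa'$.

The agent has no influence on this world, so Assumptions 1–4 hold with the second hypothesis.

**The two laws nearly agree.** Fix $x,x'$ in the second world. The event $V$ that the first colour is nonzero has probability $2^{-k}$, whatever $i$ and $j$ are. Condition on $V,i,j$. The marked prefixes of $\bar A_i$ then have sign $+1$, and all other signs remain independent and uniform.

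The case in which the second colour is $\kappa'$ contributes nothing to the expected product of the colours. For a marked length $\ell$, let $w_\ell$ be the prefix of $\bar B_i$ of that length. The expected product equals
$$\sum_{\ell\text{ marked},\ w_\ell\text{ ends in }0}\mathbb E\big[\mathbf 1\{w=w_\ell\}\,\xi(w_\ell^\dagger)\mid V,i,j\big].$$
The event $\{w=w_\ell\}$ depends only on signs of prefixes of $\bar B_i$, and $w_\ell^\dagger$ is not such a prefix. So a term vanishes unless $w_\ell^\dagger$ is a prefix of $\bar A_i$. That happens exactly when $\bar A_i>\bar B_i$ and their first difference is at position $\ell$.

In that case $\xi(w_\ell^\dagger)=1$, all shorter marked prefixes of $\bar B_i$ have sign $+1$, and $\xi(w_\ell)$ is uniform. The term thus equals $\frac12$. Each length is marked with probability $1/m$. Averaging over $j$ and $i$ gives
$$\mathbb E[\text{product of the colours}\mid V]=\frac1{4m}\big(\mathbf 1\{\bar A_+>\bar B_+\}+\mathbf 1\{\bar A_->\bar B_-\}\big).$$
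By (5), this is the correlation in the first world, unless there is a tie.

In both worlds, the law of the two colours given $x,x'$ is invariant under a global change of sign, and the second colour is $\pm1$. This law is therefore determined by $\mathbb P(V)$ and the correlation given $V$. The two conditional laws thus coincide without a tie, and differ by at most $2^{-k}$ in total variation with one. Hence the laws of one transition differ in total variation by at most
$$C2^{-k-J}=C2^{-k(m+1)}\le C(4\varepsilon)^{1/(4\gamma)}.$$

**Conclusion.** The first observation has the same law in both worlds. When its colour is nonzero, which has probability greater than $2\varepsilon$, any reported scene has the wrong cardinality in at least one world. So no map $f$ has $\operatorname{err}_\varepsilon(f)\le\varepsilon$ in both.

A learner that succeeds with probability $2/3$ in each world therefore forces the laws of the two datasets to differ by at least $\frac13$ in total variation. This gives $CN(4\varepsilon)^{1/(4\gamma)}\ge\frac13$. ∎
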